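# Imitation Learning in Discounted MDPs without exploration or known linear dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imitation of an arbitrary expert in a discounted MDP with effective horizon $H$ and a cost that is linear in $d$ known features. For linear MDPs with known features, Viano, Skoulakis and Cevher reach expected suboptimality $\epsilon$ with $\widetilde O(dH^2\epsilon^{-2})$ demonstrations and $\widetilde O(d^3H^8\epsilon^{-4})$ interactions. Later work reduced the second rate to $\epsilon^{-2}$. We show that $\widetilde O(\epsilon^{-1})$ demonstrations and no interaction suffice, even when the transition features are unknown. If the features have dimension $r$ and lie in a known class $\Psi$, we need $\widetilde O((d+r+\log|\Psi|)H^3/\epsilon)$ demonstrations. If the transition kernel lies in an arbitrary known class $\mathcal P$, we need $\widetilde O((d+\log|\mathcal P|)H/\epsilon)$. The latter bound is optimal in $H$, $\log|\mathcal P|$ and $\epsilon$ up to logarithms, even among learners that interact. Our algorithms are not computationally efficient.

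## 1 Introduction

In imitation learning (IL), a learner observes trajectories of an expert $\pi_E$ and must perform about as well under a cost it never sees. Behavioural cloning requires a small policy class containing the expert. A second approach leaves the expert unrestricted and assumes structure in the environment instead.

Viano, Skoulakis and Cevher [1] follow the second approach in discounted linear MDPs. Their algorithm ILARL avoids the exploration assumptions of earlier work by exploring optimistically. It has to be given features that linearize the dynamics, and it interacts with the MDP many times. We ask whether either requirement is necessary.

**Our contribution.** We keep the linear cost and the performance criterion of [1], and obtain three results.

- **Unknown features, no interaction, rate $1/\epsilon$.** Theorem 1 covers every MDP allowed by the main theorem of [1]. It also covers linear MDPs whose features are only known to lie in a class.
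- **Arbitrary dynamics with optimal horizon dependence.** Theorem 2 needs only a class containing the kernel. It involves no rank, eluder dimension or coverage coefficient.
- **Lower bounds.** Theorem 3 shows that interaction improves the worst-case dependence on the class by at most a logarithm. It also shows that the rate $1/\epsilon$ is impossible from independent state-action pairs, so the transitions inside the demonstrations must be used.

Our upper bounds do not depend on the number of states or actions.

**Related Works.** Table 1 compares the guarantees.

*Table 1. Trajectories needed for suboptimality $\epsilon$, with $H=(1-\gamma)^{-1}$ and logarithms omitted.*

| Algorithm | Setting | Expert Traj. | MDP Traj. |
|---|---|---|---|
| ILARL [1] | Linear MDP, known features | $dH^2/\epsilon^2$ | $d^3H^8/\epsilon^4$ |
| FRA-IL [2] | Linear MDP, known features | $H^2/\epsilon^2$ | $d^3\,\mathrm{poly}(H)/\epsilon^2$ |
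| SPOIL [3] | Linear $Q^\pi$ | $dH^4/\epsilon^2$ | 0 |
| SPOIL [3] | $Q^\pi$ in a class with covering number $\mathcal N$ | $H^8\log\mathcal N/\epsilon^4$ | 0 |
| OPT-AIL [4], MB-AIL [5] | Episodic, bounded eluder-type dimension | order $\epsilon^{-2}$ | order $\epsilon^{-2}$ |
| **Theorem 1** | Linear MDP, unknown features | $(d+r+\log\lvert\Psi\rvert)H^3/\epsilon$ | 0 |
| **Theorem 2** | Any kernel in $\mathcal P$ | $(d+\log\lvert\mathcal P\rvert)H/\epsilon$ | 0 |

The closest work is SPOIL, which already imitates arbitrary experts offline. It assumes only realizability of action-value functions and has slower rates.

Rates of order $1/\epsilon$ are known for the expected gap in tabular MDPs [6] and for deterministic experts in a known class [7]. Recent fast rates for stochastic experts concern other criteria, namely a regularized saddle-point gap [8] and an excess KL risk [9]. We know of no earlier $1/\epsilon$ bound on the imitation gap for arbitrary experts under unknown features or general unknown dynamics.

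## 2 Background and Notation

The MDP has finite state and action sets $\mathcal S,\mathcal A$, kernel $P$, unknown initial distribution $\nu_0$ and discount factor $\gamma$. Put $H=(1-\gamma)^{-1}$.

As in [1], an episode ends with probability $1-\gamma$ after each action. We represent this by an absorbing state $\bot$, which has a single action and at which all features vanish. The resulting kernel is denoted by $\mathsf P$. Policies, including the expert, may be randomized and history dependent.

**Values and feature expectations.** Given $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, let $\lambda^\pi=\mathbb E^\pi\sum_{h\ge1}\phi(s_h,a_h)$. The discounted value of $\pi$ under the cost $\langle w,\phi\rangle$ is $\langle w,\lambda^\pi\rangle$.

**Imitation Learning.** The learner receives $N\ge4$ independent expert episodes and returns a policy $\hat\pi$. A plain $\mathbb E$ averages over these episodes and the learner's randomness.

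**Definition 1** ([1]). An algorithm is $\epsilon$-suboptimal if $\mathbb E\langle w_{\rm true},\lambda^{\hat\pi}-\lambda^{\pi_E}\rangle\le\epsilon$.

### 2.1 Setting

Vector norms are Euclidean. We always assume the following.

**Assumption 1 (Realizable cost).** The true cost is $\langle w_{\rm true},\phi\rangle$, where $\phi$ is known, $\|\phi(s,a)\|\le1$ and $\|w_{\rm true}\|\le1$.

For the dynamics we use one of two alternatives.

**Assumption 2 (Linear MDP with unknown features).** The learner knows a finite set $\Psi$ of maps $\mathcal S\times\mathcal A\to\mathbb R^r$. For some $\varphi\in\Psi$ and some unrestricted $\mu:\mathcal S\to\mathbb R^r$, we have $P(s'|s,a)=\langle\varphi(s,a),\mu(s')\rangle$.

**Assumption 3 (Model class).** The learner knows a finite set $\mathcal P$ of kernels that contains $P$.

The assumptions of [1, Theorem 1] imply Assumptions 1 and 2 with $\Psi=\{\phi\}$.

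We truncate episodes at $L=\lceil H\log N\rceil$ steps. A trajectory is $z=(s_1,a_1,\dots,s_L,a_L)$, and $x_h=(s_1,a_1,\dots,s_h)$ is the history at step $h$. Define
$$X(z)=\frac1L\sum_{h=1}^L\phi(s_h,a_h).$$
Then $\|X\|\le1$, and every policy satisfies
$$\|\lambda^\pi-L\,\mathbb E^\pi X\|\le H\gamma^L\le H/N. \tag{1}$$
Our output policies act arbitrarily after step $L$.

The symbols $C$ and $\lesssim$ refer to absolute constants, and $\widetilde O$ hides logarithms. Nets of function classes are taken in the supremum norm. For a vector-valued function $S$ we write $S_v=\langle v,S\rangle$.

## 3 Main Results and techniques

**Theorem 1.** Under Assumptions 1 and 2, let $D=d+r+\log|\Psi|$. Algorithm 1 does not interact with the MDP, and its output satisfies
$$\|\mathbb E\lambda^{\hat\pi}-\lambda^{\pi_E}\|=\widetilde O\!\left(\frac{H^3D}{N}\right).$$
Hence it is $\epsilon$-suboptimal with $\widetilde O(H^3D/\epsilon)$ demonstrations.

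**Theorem 2.** Under Assumptions 1 and 3, Algorithm 2 does not interact with the MDP, and its output satisfies
$$\|\mathbb E\lambda^{\hat\pi}-\lambda^{\pi_E}\|\lesssim\frac{H\,(d\log N+\log|\mathcal P|)\log^2N}{N}.$$
Hence it is $\epsilon$-suboptimal with $\widetilde O(H(d+\log|\mathcal P|)/\epsilon)$ demonstrations.

**Theorem 3.** The following bounds hold with $d=1$, a known cost, and instances satisfying both Assumptions 2 and 3 with $r=2$ and $|\Psi|=|\mathcal P|$.

1. Let $1\le k\le N$ and $K\ge0$ be integers. There is a class with $|\mathcal P|=(2K+2)^k$ on which every learner with $N$ demonstrations and $K$ episodes of interaction has worst-case expected suboptimality at least $\gamma Hk/(8N)$.
2. Let $n\ge1$. There is a class with $|\mathcal P|=11n$ on which every learner that sees only $n$ independent pairs from the expert's occupancy measure has worst-case expected suboptimality at least $\gamma H/(4\sqrt n)$.

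**Remark 1 (All costs at once).** The proofs also bound $\mathbb E\|\lambda^{\hat\pi}-\lambda^{\pi_E}\|$, which allows the cost to be chosen after the output. The bound gains a term $\widetilde O(H^2/\sqrt N)$ in Theorem 1 and $\widetilde O(H/\sqrt N)$ in Theorem 2. These terms do not depend on $d$, $\Psi$ or $\mathcal P$.

**Remark 2 (Infinite classes).** Algorithm 2 can be run on a $1/(LN^2)$-net of an infinite class, taken in total variation uniformly over $(s,a)$. Replacing $P$ by its approximation changes the law of the truncated data by at most $1/N$, and each $\mathbb E^\pi X$ by at most $2/N^2$. Theorem 2 therefore holds with the size of the net. For linear mixture MDPs with $r$ parameters, this gives $\widetilde O(H(d+r)/\epsilon)$ demonstrations.

### 3.1 Technique overview

**Making the demonstrations look on-policy.** An arbitrary expert cannot be learned. We can nevertheless build a base policy such that, for a prescribed family of tests, the demonstrations obey the same Bernstein inequalities as rollouts of that policy.

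Forecasters that pass prescribed tests are known from calibration and defensive forecasting [10, 11, 12] and from outcome indistinguishability [13]. Here the forecaster controls only the actions and does not know the kernel. We handle this by splitting each exponential test into an action factor and a transition factor.

**Removing the first-order error.** The base policy has error of order $N^{-1/2}$. By the performance difference identity [14], this error is the expert's expected sum of advantages. We estimate the advantages from the demonstrations and tilt the base policy to cancel the estimated error. What remains is a centered term plus products of two $N^{-1/2}$ errors.

This step follows the idea of targeted maximum likelihood estimation [15]. The regression in Algorithm 2 is direct advantage estimation [16].

## 4 Warm up: Building and correcting a base policy

A *base policy* draws a seed $\omega=(\omega_1,\dots,\omega_L)$ independently of the environment and then plays $\pi_0(\cdot|x_h)$. From now on the history $x_h$ also contains $\omega_1,\dots,\omega_h$. We use two laws for the pair $(\omega,z)$:

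- Under $\mathbb P_0$, the base policy generates $z$.
- Under $\mathbb P_E$, the seed has the same law and the expert generates $z$ independently of it.

Their expectations are $\mathbb E_0$ and $\mathbb E_E$, and $\|\cdot\|_0$ is the $L^2(\mathbb P_0)$ norm. These expectations treat all learned objects as fixed.

### 4.1 Forecasting the demonstrations

A *test* is a function $F(\pi,z)\in[-1,1]$ of a policy and a trajectory.

**Lemma 1.** Suppose $P\in\mathcal P$. Let $m\ge2$, and let $\mathcal T$ be a set of tests with a $1/m$-net of size $\mathcal N$. There is a randomized rule that reads demonstrations $z_1,\dots,z_m$ in order, announces a policy $\pi_i$ before reading $z_i$, and has the following property.

Let the base policy draw one of $\pi_1,\dots,\pi_m$ uniformly as its seed at step 1 and follow it. Put $\widehat{\mathbb E}F=\frac1m\sum_iF(\pi_i,z_i)$. With probability at least $1-\delta$, for all $F\in\mathcal T$ and both $\mathbb E_*\in\{\mathbb E_0,\mathbb E_E\}$,
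$$|\widehat{\mathbb E}F-\mathbb E_*F|\le\sqrt{\alpha_0\,\mathbb E_*F^2}+\alpha_0,\qquad \alpha_0=\frac{C\log(m\mathcal N|\mathcal P|/\delta)}{m}. \tag{2}$$
The rule does not use $\nu_0$. For trajectories of length one it needs no model class, and (2) holds with $|\mathcal P|=1$.

*Proof.* Let $\mathcal T'$ consist of the functions $\pm2^{-j}F$, where $F$ is in the net and $0\le j\le\lceil\log_2m\rceil$.

*Step 1: the action factor.* Fix $F\in\mathcal T'$, $P'\in\mathcal P$ and a policy $\pi$. For a nonempty prefix $y$ of a trajectory, let $u(y)$ be the expectation of $e^{F(\pi,z)}$ when $y$ is continued by $\pi$ in the model $P'$. Define
$$R_{F,P'}(\pi,z)=\prod_{h=1}^L\frac{u(x_h,a_h)}{u(x_h)}.$$
The Doob transform $\pi'(a|x)=\pi(a|x)u(x,a)/u(x)$ is a policy. Writing $\pi(z)=\prod_h\pi(a_h|x_h)$, we have $\pi(z)R_{F,P'}(\pi,z)=\pi'(z)$. For length one, $R_{F,P'}$ does not depend on $P'$.

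*Step 2: the rule.* Choose a finite set $\Pi_0$ of policies such that every policy $\sigma$ has some $\pi\in\Pi_0$ with $\sigma(z)\le(1+1/m)\pi(z)$ for all $z$. Such a set is obtained by rounding action probabilities up to a fine grid and normalizing.

Any distribution on trajectories factors as $\sigma(z)\kappa(z)$. Here $\sigma$ collects the conditional probabilities of the actions and $\kappa$ those of the states. For the corresponding $\pi\in\Pi_0$ and every $(F,P')$,
$$\sum_z\sigma(z)\kappa(z)R_{F,P'}(\pi,z)\le\Big(1+\frac1m\Big)\sum_z\pi'(z)\kappa(z)=1+\frac1m .$$
Let $\bar R$ be any convex combination of the $R_{F,P'}$. By the minimax theorem, some distribution on $\Pi_0$ makes the mean of $\bar R(\pi,z)$ at most $1+1/m$ for every $z$.

At round $i$, draw $\pi_i$ from such a distribution, using weights proportional to
$$W_{i-1}(F,P')=\prod_{j<i}R_{F,P'}(\pi_j,z_j).$$
The expected total weight grows by a factor of at most $1+1/m$ per round. Thus $\mathbb E\sum_{F,P'}W_m(F,P')\le e|\mathcal T'||\mathcal P|$.

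*Step 3: the transition factor.* Take $P'=P$, and give the empty prefix the value $u(x_0,a_0)=\mathbb E^\pi e^F$. Telescoping gives
$$\frac{e^{F(\pi,z)}}{\mathbb E^\pi e^F}=R_{F,P}(\pi,z)\,U_F(\pi,z),\qquad U_F=\prod_{h=1}^L\frac{u(x_h)}{u(x_{h-1},a_{h-1})}.$$
Each factor of $U_F$ has conditional mean one, whichever policy chooses the actions. Hence $\mathbb E\prod_iU_F(\pi_i,z_i)=1$.

*Step 4: conclusion.* Apply Markov's inequality to the total weight and to $\sum_F\prod_iU_F(\pi_i,z_i)$. With probability at least $1-2\delta/3$, every $F\in\mathcal T'$ satisfies
$$\sum_i\Big(F(\pi_i,z_i)-\log\mathbb E^{\pi_i}e^{F(\pi_i,\cdot)}\Big)\le m\beta,\qquad \beta=\frac1m\log\frac{9e|\mathcal T'|^2|\mathcal P|}{\delta^2}.$$
With probability at least $1-\delta/3$, the same holds with $\mathbb E^{\pi_E}$ in place of $\mathbb E^{\pi_i}$, because the exponential of the left side then has mean one.

A random variable with $|Y|\le1$ satisfies $\log\mathbb Ee^Y\le\mathbb EY+\mathbb EY^2$. So for $F$ in the net and each $\eta=2^{-j}$,
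$$|\widehat{\mathbb E}F-\mathbb E_*F|\le\eta\,\mathbb E_*F^2+\beta/\eta .$$
The best $\eta$ gives at most $3\sqrt{\beta\mathbb E_*F^2}+2\beta$. Passing from the net to $\mathcal T$ changes only the constants. ∎

### 4.2 Correcting a base policy

A *score* is a scalar or vector sum $S=\sum_hg_h(x_h,a_h)$ such that $\sum_a\pi_0(a|x)g_h(x,a)=0$ at every history $x$. Under $\mathbb P_0$ its terms are centered and orthogonal.

We define conditional expectations under $\mathbb P_0$ at every history by continuing with the base policy. Let
$$A_h=\mathbb E_0[X|x_h,a_h]-\mathbb E_0[X|x_h],\qquad Z_h=\mathbb E_0[X|x_h]-\mathbb E_0[X|x_{h-1},a_{h-1}],$$
and let $S^\circ=\sum_hA_h$. Then $X-\mathbb E_0X=S^\circ+\sum_hZ_h$.

The $Z_h$ are martingale differences under both $\mathbb P_0$ and $\mathbb P_E$. Under $\mathbb P_0$ they are orthogonal to every score. Consequently, for every scalar score $S$,
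$$\mathbb E_EX-\mathbb E_0X=\mathbb E_ES^\circ,\qquad \mathbb E_0[XS]=\mathbb E_0[S^\circ S]. \tag{3}$$

**The correction.** Its input consists of:

- an $\mathbb R^d$-valued score $\hat S=\sum_h\hat g_h$ whose partial sums $\hat S_{\le h}$ have norm at most $B$;
- a vector $\hat b$ and a positive semidefinite matrix $\hat\Sigma$;
- a number $\alpha>0$.

Compute $\theta=(\hat\Sigma+8B^2\alpha I)^{-1}\hat b$, and replace it by $0$ if $\|\theta\|>1/(2B)$. The corrected policy draws the same seed as the base policy and plays
$$\hat\pi(a|x_h)=\pi_0(a|x_h)\,\frac{1+\langle\theta,\hat S_{\le h-1}+\hat g_h(x_h,a)\rangle}{1+\langle\theta,\hat S_{\le h-1}\rangle}. \tag{4}$$
These numbers are nonnegative and sum to one.

**Lemma 2.** Let $\Sigma=\mathbb E_0\hat S\hat S^\top$. Suppose that for all unit vectors $u,v$,
$$|\langle v,\hat b\rangle|\le\sqrt\alpha\,\|\hat S_v\|_0+B\alpha, \tag{C1}$$
$$|u^\top(\hat\Sigma-\Sigma)v|\le B\sqrt\alpha\,\|\hat S_v\|_0+B^2\alpha, \tag{C2}$$
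$$\|\hat S_v-S_v^\circ\|_0\le B\sqrt\alpha. \tag{C3}$$
Then $\|\mathbb E^{\hat\pi}X-\mathbb E_0X-\hat b\|\le10B\alpha$.

*Proof.* Consider $\theta$ before any replacement. Put $\sigma=\|\hat S_\theta\|_0$ and $t=B\sqrt\alpha\|\theta\|$. Take the inner product of its defining equation with $\theta$, and use (C1) and (C2):
$$\sigma^2-t\sigma-t^2+8t^2\le\langle\theta,\hat b\rangle\le\sqrt\alpha(\sigma+t).$$
Now use $t\sigma\le(\sigma^2+t^2)/2$, $\sqrt\alpha\sigma\le\sigma^2/4+\alpha$ and $\sqrt\alpha t\le(t^2+\alpha)/2$. They give $\sigma^2/4+6t^2\le3\alpha/2$. Thus $\sigma\le\sqrt{6\alpha}$ and $\|\theta\|\le1/(2B)$, so no replacement occurs.

The ratios in (4) telescope, so the law of $(\omega,z)$ under $\hat\pi$ has density $1+\hat S_\theta$ with respect to $\mathbb P_0$. By (3), $\mathbb E^{\hat\pi}X-\mathbb E_0X=\mathbb E_0[S^\circ\hat S_\theta]$. Therefore
$$\mathbb E^{\hat\pi}X-\mathbb E_0X-\hat b=\mathbb E_0[(S^\circ-\hat S)\hat S_\theta]+(\Sigma-\hat\Sigma)\theta-8B^2\alpha\,\theta .$$
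By (C3), the first term has norm at most $B\sqrt\alpha\,\sigma\le3B\alpha$. By (C2), the second has norm at most $B\sqrt\alpha(\sigma+t)\le3B\alpha$. The third has norm at most $4B\alpha$. ∎

## 5 Imitation Learning in Linear MDPs with unknown features

Under Assumption 2 the map $\mu$ is unrestricted, so no small model class is available. We apply Lemma 1 to each step separately.

Let $\mathcal F$ be the set of functions bounded by $1$ that are linear in $(\phi,\varphi)$ for some $\varphi\in\Psi$. It contains $\mathsf PV$ whenever $|V|\le1$ and $V(\bot)=0$. It is a union of $|\Psi|$ unit balls of normed spaces of dimension at most $d+r$. Hence it has a $\zeta$-net of size $|\Psi|(3/\zeta)^{d+r}$ for $\zeta\le1$.

A *decision rule* is a map $p$ from states to action distributions. For a function $q(p,s,a)$, define its centered version by
$$\bar q(p,s,a)=q(p,s,a)-\sum_{a'}p(a'|s)q(p,s,a').$$
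We use the classes
$$\mathcal D=\{f-f',\ \bar f-\bar f':\ f,f'\in\mathcal F\},\qquad \mathcal C=\{tg,\ tgg':\ g,g'\in\mathcal D,\ |t|\le1\}.$$
Their members vanish at $\bot$ and are bounded by $4$ and $16$ respectively.

The one-step tests are $T$ and $T^2$, where $T=\overline{c+f}$ with $c\in\mathcal C$, $f\in\mathcal F$ and $\|T\|_\infty\le1$. All these classes have $1/N$-nets of logarithmic size $O(D\log N)$. Put $\alpha_1=CD\log(NL)/N$.

Finally, let $\mathcal F_h$ be the set of $\mathbb R^d$-valued maps $\psi$ with $\|\psi(s,a)\|\le(L-h+1)/L$ and $\psi_v\in\mathcal F$ for every unit $v$.

**Algorithm 1.**

1. For each $h$, apply Lemma 1 with length one, the one-step tests and $\delta=1/(NL)$. Its data are the pairs $(s_h,a_h)$ of the first $\lfloor N/2\rfloor$ demonstrations. This gives a list of decision rules for step $h$.
2. The base policy draws $\omega_h$ uniformly from the $h$-th list, independently across steps, and plays $\omega_h(\cdot|s_h)$. Attach an independent seed to each remaining demonstration. Let $\widehat{\mathbb E}$ be the average over these pairs $(\omega,z)$.
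3. Set $\hat\psi_{L+1}=0$. For $h=L,\dots,1$, form the target
$$Y=\frac{\phi(s_h,a_h)}L+\sum_a\omega_{h+1}(a|s_{h+1})\hat\psi_{h+1}(s_{h+1},a),$$
where the sum is zero for $h=L$. Choose
$$\hat\psi_h\in\arg\min_{\psi\in\mathcal F_h}\ \sup_{\|v\|=1,\ f\in\mathcal F}\widehat{\mathbb E}\big[(Y_v-\psi_v(s_h,a_h))^2-(Y_v-f(s_h,a_h))^2\big].$$
4. Let $\hat g_h$ be the centered version of $\hat\psi_h$, evaluated at $(\omega_h,s_h,a_h)$. Return the policy (4) with
$$\hat b=\widehat{\mathbb E}\hat S,\qquad \hat\Sigma=\widehat{\mathbb E}\sum_h\hat g_h\hat g_h^\top,\qquad B=2L,\qquad \alpha=CL\alpha_1 .$$

The next lemma turns the one-step guarantees into a guarantee for trajectories. Its proof is in Appendix A.1.

**Lemma 3.** With probability at least $1-1/N$, every $F=\sum_hc_h(\omega_h,s_h,a_h)$ with $c_h\in\mathcal C$ satisfies
$$|\mathbb E_EF-\mathbb E_0F|\lesssim\sqrt{L\alpha_1\mathbb E_0F^2}+L^2\alpha_1 .$$
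If moreover $F\ge0$, then each of $\mathbb E_EF$ and $\mathbb E_0F$ is at most twice the other plus $CL^2\alpha_1$.

*Proof of Theorem 1.* Given Step 1, the samples defining $\widehat{\mathbb E}$ are independent with law $\mathbb P_E$. Consider $O(L)$ fixed classes of functions bounded by a constant, each with a $1/N$-net of logarithmic size $O(D\log N)$. Bernstein's inequality and a union bound give, with probability at least $1-1/N$,
$$|\widehat{\mathbb E}c-\mathbb E_Ec|\lesssim\sqrt{\alpha_1\mathbb E_Ec^2}+\alpha_1 \tag{5}$$
for all their members. We apply this at each step to $\mathcal C$ and to the excess losses defined below. Assume that (5) and the conclusion of Lemma 3 hold.

*Moments of scores.* Let $S=\sum_hg_h$ be a score with $g_h\in\mathcal D$, and let $g'_h\in\mathcal D$. Lemma 3 gives
$$\mathbb E_E\sum_hg_h^2\le2\|S\|_0^2+CL^2\alpha_1 .$$
Take $c_h=g_h$ or $c_h=g_hg_h'$, so that $c_h^2\le16g_h^2$. Summing (5) over $h$ and using Cauchy–Schwarz yields
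$$\Big|(\widehat{\mathbb E}-\mathbb E_E)\sum_hc_h\Big|\lesssim\sqrt{L\alpha_1}\,\|S\|_0+L^{3/2}\alpha_1 .$$
Combine this with Lemma 3, noting that $(\sum_hg_hg'_h)^2\le16L\sum_hg_h^2$. We obtain
$$|\widehat{\mathbb E}S|\lesssim\sqrt{L\alpha_1}\|S\|_0+L^2\alpha_1,\qquad \Big|(\widehat{\mathbb E}-\mathbb E_0)\sum_hg_hg'_h\Big|\lesssim L\sqrt{\alpha_1}\|S\|_0+L^2\alpha_1. \tag{6}$$
Since $\Sigma=\mathbb E_0\sum_h\hat g_h\hat g_h^\top$, conditions (C1) and (C2) follow.

*Regression.* Fix $h$ and a unit vector $v$. Let $\psi^\dagger$ be the conditional mean of $Y$ given $(s_h,a_h)$, with $\hat\psi_{h+1}$ held fixed. It is the same under $\mathbb P_0$ and $\mathbb P_E$. By Assumption 2 it belongs to $\mathcal F_h$.

For $f\in\mathcal F$, define the excess loss $\ell=(Y_v-f)^2-(Y_v-\psi_v^\dagger)^2$. It satisfies $\mathbb E_E\ell=\mathbb E_E(f-\psi^\dagger_v)^2$ and $\mathbb E_E\ell^2\lesssim\mathbb E_E\ell$. It is a Lipschitz function of $v$, $f$ and $\langle v,\hat\psi_{h+1}\rangle\in\mathcal F$, so (5) applies uniformly over all choices of these three objects. Hence
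$$\widehat{\mathbb E}\ell\ge\tfrac12\mathbb E_E(f-\psi^\dagger_v)^2-C\alpha_1 .$$
In particular, the objective of Step 3 is at most $C\alpha_1$ at $\psi^\dagger$, and therefore also at $\hat\psi_h$. Since $\psi_v^\dagger\in\mathcal F$, the excess loss of $f=\langle v,\hat\psi_h\rangle$ has $\widehat{\mathbb E}\ell\le C\alpha_1$. Thus the residual $\rho_h=\langle v,\hat\psi_h-\psi^\dagger\rangle\in\mathcal D$ satisfies $\mathbb E_E\rho_h^2\lesssim\alpha_1$. By Lemma 3,
$$\mathbb E_0\sum_h\rho_h^2\lesssim L^2\alpha_1 .$$

Let $\psi_h=\mathbb E_0[\frac1L\sum_{k\ge h}\phi(s_k,a_k)\mid s_h,a_h]$, which belongs to $\mathcal F_h$. The seed has independent coordinates, so $A_h=\bar\psi_h(\omega_h,s_h,a_h)$. Backward induction gives
$$\langle v,\hat\psi_h-\psi_h\rangle=\mathbb E_0\Big[\sum_{k\ge h}\rho_k\ \Big|\ s_h,a_h\Big].$$
Thus $\hat S_v-S_v^\circ$ is the sum of the action increments in the decomposition of Section 4.2, applied to $\sum_h\rho_h$ in place of $X$. By orthogonality,
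$$\|\hat S_v-S^\circ_v\|_0^2\le\mathbb E_0\Big(\sum_h\rho_h\Big)^2\lesssim L^3\alpha_1 .$$
This is (C3) when the constant in $\alpha$ is large enough.

*Conclusion.* By (3),
$$\mathbb E^{\hat\pi}X-\mathbb E_EX=\big(\mathbb E^{\hat\pi}X-\mathbb E_0X-\hat b\big)+\widehat{\mathbb E}(\hat S-S^\circ)+\xi,\qquad \xi=(\widehat{\mathbb E}-\mathbb E_E)S^\circ .$$
Lemma 2 bounds the first term by $10B\alpha$. The second is $O(B\alpha)$ by (C3) and the first inequality of (6), applied to $\hat S_v-S_v^\circ$ for each unit $v$.

On the exceptional event, which has probability at most $2/N$, both terms are $O(B)$. Their expected norms are therefore $O(B\alpha)$.

Step 1 determines $S^\circ$, so $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le2B^2/N$. Using (1),
$$\|\mathbb E\lambda^{\hat\pi}-\lambda^{\pi_E}\|\lesssim LB\alpha\lesssim L^3\alpha_1 .$$
The expected norm in Remark 1 has the additional term $O(LB/\sqrt N)$. ∎

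## 6 An improvement for model classes

Algorithm 1 loses one factor of $H$ by treating the steps separately and another through $B=2L$. With a model class we can test whole trajectories. We can then also stop each score once it becomes large.

Put $J=\lceil\log_2N\rceil$ and $B=4J+2$. For a model $P'\in\mathcal P$ and a policy $\pi$, define
$$A_h^{P'}=\mathbb E^\pi_{P'}[X|x_h,a_h]-\mathbb E_{P'}^\pi[X|x_h].$$
Let $\tau^{P'}$ be the first $h$ with $\|\sum_{k\le h}A_k^{P'}\|>4J$, or $L$ if there is none. Set
$$S^{P'}(\pi,z)=\sum_{h\le\tau^{P'}}A_h^{P'}.$$
The event $\{h\le\tau^{P'}\}$ is determined by $x_h$, and $\|A_h^{P'}\|\le2$. So whenever the seed is the policy being followed, $S^{P'}$ is a score with partial sums bounded by $B$. This holds even if $P'$ is the wrong model.

**Algorithm 2.**

1. Apply Lemma 1 to all $N$ demonstrations, with $\delta=1/N$ and the tests
$$\frac{S_v-S'_v}{2B},\qquad \frac{S_uS_v}{B^2},\qquad \frac{\|X-S\|^2-\|X-S'\|^2}{4B^2},\qquad \mathbf 1\{\tau^{P'}<L\}.$$
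Here $u,v$ range over unit vectors, $P'$ over $\mathcal P$, and $S,S'$ over $\{0\}\cup\{S^{P'}:P'\in\mathcal P\}$. Use the base policy and the average $\widehat{\mathbb E}$ of that lemma.
2. Let $\hat S$ minimize $\widehat{\mathbb E}\|X-S\|^2$ over $\{S^{P'}:P'\in\mathcal P\}$.
3. Return the policy (4) with $\hat b=\widehat{\mathbb E}\hat S$, $\hat\Sigma=\widehat{\mathbb E}\hat S\hat S^\top$ and $\alpha=C\alpha_0$.

Covering the unit sphere shows that $\alpha_0\lesssim(d\log N+\log|\mathcal P|)/N$.

Write $S^\star=S^P$ and $\tau=\tau^P$ for the true model. For this model, stopping changes little.

**Lemma 4.** We have
$$\mathbb P_0(\tau<L)\le N^{-2},\qquad \|S^\star-S^\circ\|_0\le N^{-1},\qquad \|\mathbb E_E(S^\star-S^\circ)\|\le2\,\mathbb P_E(\tau<L).$$

*Proof.* Under $\mathbb P_0$, the terms $A_h=A_h^P$ are some of the increments of the Doob martingale of $X$. After any stopping time, the conditional expectation of the remaining sum of $\|A_h\|^2$ is at most the conditional variance of $X$, hence at most $1$.

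By Kolmogorov's maximal inequality, the partial sums ever move more than $2$ from their current value with conditional probability at most $1/4$. Restart whenever this happens. Each completed move has length at most $4$, so exceeding $4J$ requires at least $J$ completed moves. This has probability at most $4^{-J}\le N^{-2}$.

The same variance bound at time $\tau$ gives $\|S^\star-S^\circ\|_0^2\le\mathbb P_0(\tau<L)$.

Finally,
$$S^\circ-S^\star=\big(X-\mathbb E_0[X|x_\tau,a_\tau]\big)-\sum_{h>\tau}Z_h .$$
The sum has mean zero under $\mathbb P_E$. The term in parentheses has norm at most $2$ and vanishes when $\tau=L$. ∎

*Proof of Theorem 2.* Assume first that (2) holds. The first two kinds of test give (C1) and (C2), because $\mathbb E_0\hat S=0$ and $|\hat S_u|\le B$.

For (C3), identity (3) shows that $\mathbb E_0\|X-S\|^2-\|S-S^\circ\|_0^2$ is the same for all vector scores $S$. Pointwise, we also have
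$$\big|\|X-\hat S\|^2-\|X-S^\star\|^2\big|\le4B\|\hat S-S^\star\|.$$
Let $\Delta=\|\hat S-S^\circ\|_0$. The choice of $\hat S$, the third kind of test and Lemma 4 give
$$\Delta^2-N^{-2}\le4B\sqrt{\alpha_0}\,(\Delta+N^{-1})+4B^2\alpha_0 .$$
Hence $\Delta\lesssim B\sqrt{\alpha_0}$, which implies (C3).

By (3),
$$\mathbb E^{\hat\pi}X-\mathbb E_EX=\big(\mathbb E^{\hat\pi}X-\mathbb E_0X-\hat b\big)+\widehat{\mathbb E}(\hat S-S^\star)+\mathbb E_E(S^\star-S^\circ)+\xi,$$
where $\xi=(\widehat{\mathbb E}-\mathbb E_E)S^\star$.

Lemma 2 bounds the first term by $10B\alpha$. The first kind of test bounds the second by $\sqrt{\alpha_0}(\Delta+N^{-1})+2B\alpha_0\lesssim B\alpha$. When (2) fails, which has probability at most $1/N$, both terms are $O(B)$. Their expected norms are thus $O(B\alpha)$.

For the third term, each $z_i$ is independent of $\pi_i$. The fourth kind of test and Lemma 4 give
$$\mathbb E\big[\mathbb P_E(\tau<L)\big]=\mathbb E\big[\widehat{\mathbb E}\mathbf 1\{\tau<L\}\big]\le\frac1{N^2}+\frac{\sqrt{\alpha_0}}N+\alpha_0+\frac1N\lesssim\alpha .$$
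By Lemma 4, this term has expected norm $O(\alpha)$.

The last term is an average of martingale differences:
$$\xi=\frac1N\sum_i\big(S^\star(\pi_i,z_i)-\mathbb E^{\pi_E}S^\star(\pi_i,\cdot)\big).$$
Therefore $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le B^2/N$.

By (1), $\|\mathbb E\lambda^{\hat\pi}-\lambda^{\pi_E}\|\lesssim LB\alpha$. Since $LB\lesssim H\log^2N$, this is the claimed bound. The expected norm in Remark 1 has the additional term $O(LB/\sqrt N)$. ∎

## 7 Conclusions

For linear costs, an arbitrary expert can be imitated in expectation at rate $1/N$ without interaction and without known linear dynamics. For model classes with $d=O(\log|\mathcal P|)$ and $\gamma\ge1/2$, Theorems 2 and 3 determine the worst-case number of demonstrations up to logarithms.

Three limitations remain.

- Our algorithms solve very large finite games and return history-dependent policies. ILARL runs in polynomial time and returns a stationary policy.
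- Theorem 1 leaves a factor $H^2$ between the upper and lower bounds. With known features, its total trajectory bound is no larger than that of [1] for every $\epsilon\le H$, up to logarithms. Its demonstration bound alone improves on [1] only for $\epsilon\lesssim1/H$, and on [2] only for $\epsilon\lesssim1/(dH)$.
- We do not determine the optimal dependence on $d$ when $d\gg\log|\mathcal P|$.

## A Omitted Proofs

### A.1 Proof of Lemma 3

*One step.* Let $\mathbb E'_h$ draw $(\omega_h,s_h)$ as under $\mathbb P_E$ and then draw $a_h\sim\omega_h(\cdot|s_h)$. This is the base law of the one-step problem in Algorithm 1.

Combine the two inequalities in (2) and take a union bound over $h$. With probability at least $1-1/N$, every one-step test $G$, evaluated at any step $h$, satisfies
$$|\mathbb E_EG-\mathbb E'_hG|\le\sqrt{\alpha_1\mathbb E_EG^2}+\sqrt{\alpha_1\mathbb E'_hG^2}+2\alpha_1 .$$
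Take $G=T^2$. Using $T^4\le T^2$ and $\sqrt{\alpha_1y}\le(y+\alpha_1)/2$, we get $\mathbb E_ET^2\le3\mathbb E'_hT^2+6\alpha_1$.

Next take $G=T$, for which $\mathbb E'_hT=0$. Using $\sqrt{\alpha_1y}\le y/4+\alpha_1$, we get
$$\mathbb E_ET\le\mathbb E'_hT^2+6\alpha_1. \tag{7}$$

*Small sums.* Suppose first that $\sum_h\|c_h\|_\infty\le1/12$. Set $V_{L+1}=0$ and define
$$Q_h=c_h+\mathsf PV_{h+1},\qquad V_h(s)=\mathbb E_{\omega_h}\Big[\frac16\log\sum_a\omega_h(a|s)\,e^{6Q_h(\omega_h,s,a)}\Big].$$
By induction, $|Q_h|\le1/12$ and $V_h(\bot)=0$. Hence $\mathsf PV_{h+1}\in\mathcal F$, and $\bar Q_h$ is one of the tests $T$.

Any random variable with $|Q|\le1/12$ satisfies
$$\tfrac16\log\mathbb Ee^{6Q}\ge\mathbb EQ+\operatorname{Var}Q .$$
To see this, note that the second derivative of $t\mapsto\log\mathbb Ee^{tQ}$ is the variance of $Q$ under a tilted law. For $0\le t\le6$ the tilted density is at least $1/e$, so this variance is at least $\operatorname{Var}Q/e$. Taylor's formula then gives the coefficient $3/e>1$.

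Together with (7) for $T=\bar Q_h$, this yields
$$\mathbb E_Ec_h+\mathbb E_EV_{h+1}(s_{h+1})=\mathbb E_EQ_h\le\mathbb E_EV_h(s_h)+6\alpha_1 .$$
Summing over $h$ gives $\mathbb E_EF\le\mathbb E_{s\sim\nu_0}V_1(s)+6L\alpha_1$.

Jensen's inequality and backward induction show that
$$e^{6V_h(s)}\le\mathbb E_0\big[e^{6\sum_{k\ge h}c_k}\mid s_h=s\big].$$
Therefore
$$\mathbb E_EF\le\tfrac16\log\mathbb E_0e^{6F}+6L\alpha_1\le\mathbb E_0F+6\,\mathbb E_0F^2+6L\alpha_1 .$$

*General sums.* For $0<t\le1/(192L)$, the previous inequality applies to $\pm tF$. Hence
$$|\mathbb E_EF-\mathbb E_0F|\le6t\,\mathbb E_0F^2+6L\alpha_1/t .$$
Optimizing $t$ proves the first claim. If $F\ge0$, then $\mathbb E_0F^2\le16L\,\mathbb E_0F$. The choice $t=1/(192L)$ bounds the difference by $\frac12\mathbb E_0F+CL^2\alpha_1$, which proves the second claim. ∎

### A.2 Proof of Theorem 3

Both constructions have absorbing states $g$ and $b$, and every transition leads to one of them. Take $\phi(s,a)=\mathbf 1\{s=b\}$ and $w_{\rm true}=1$. The value of a policy is $\gamma H$ times the probability that its first action leads to $b$ under $P$.

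Assumption 2 holds with $\varphi(s,a)=(P(g|s,a),P(b|s,a))$. At $g$ and $b$ the expert plays a fixed action that does not depend on the instance.

*Part 1.* We adapt the rare-state construction of [6]. There are $2K+2$ actions. The initial state is $i\in\{1,\dots,k\}$ with probability $1/(2N)$ each, and $g$ otherwise. At state $i$, one action $\sigma_i$ leads to $g$ and all others lead to $b$. The expert plays $\sigma_i$ and has value zero. Draw the $\sigma_i$ independently and uniformly.

State $i$ is absent from the demonstrations with probability $(1-\frac1{2N})^N\ge\frac12$. Condition on this event, on the demonstrations, on the other $\sigma_j$, and on all remaining randomness. Then $\sigma_i$ is still uniform.

The learner tries at most $K$ actions at $i$ while interacting, and one more when its output is run from $i$. Until one of them succeeds, this sequence does not depend on $\sigma_i$. So all of them fail with probability at least $1/2$. The average suboptimality is at least
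$$k\cdot\frac1{2N}\cdot\frac12\cdot\frac12\cdot\gamma H=\frac{\gamma Hk}{8N}.$$

*Part 2.* Let $M=11n$ and $\delta=1/(2\sqrt n)$. The initial state $y$ is uniform on $\{\pm1\}^M$, and the actions are $\pm1$. In model $j$, action $y_j$ leads to $g$ and the other action leads to $b$. The expert plays $y_j$ with probability $\frac12+\delta$.

For a policy with first action $a$, put $f_j=\mathbb E[a\,y_j]$. Its value in model $j$ is $\gamma H(1-f_j)/2$. The expert of model $j$ has $f_j=2\delta$. By Bessel's inequality, every policy has $\sum_jf_j^2\le1$.

Let $\mathbb Q_j$ be the law of the $n$ pairs in model $j$. Pairs at absorbing states have the same law for all $j$. Let $\mathbb Q$ be obtained by replacing each action at an initial state with a fair coin. Then $\mathbb Q$ does not depend on $j$, and
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb Q_j}{d\mathbb Q}\Big)^2\le(1+4\delta^2)^n\le e .$$
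For the learner's output, Cauchy–Schwarz gives
$$\frac1M\sum_j\mathbb E_{\mathbb Q_j}f_j\le\Big(\frac eM\,\mathbb E_{\mathbb Q}\sum_jf_j^2\Big)^{1/2}\le\sqrt{e/M}\le\delta .$$
The average suboptimality is therefore at least $\gamma H\delta/2=\gamma H/(4\sqrt n)$. ∎
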